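# A Threshold of Half as Many Readings as Parameters for Nonparametric, Mixed Effect Estimation in Analytic and Abstract Parabolic Systems with Application to the Transdermal Transport of Alcohol

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of $d$ random parameters in an analytic dynamical model is estimated nonparametrically from $m$ subjects, each of whom supplies $k$ noisy readings at random times. A threshold is established at $k=d/2$. If $k<d/2$ and the errors are Gaussian, then for every model the minimax Wasserstein risk is at least of order $(\log m)^{-2k/d}$. If $k\ge\lceil d/2\rceil+2$, then for almost every model the distribution is identifiable, and the maximum likelihood estimator and its finite dimensional approximations converge at the rate $\log\log m/\log m$. Under Gaussian errors, no fixed number of readings improves this rate by more than the factor $\log\log m$, and none improves it at all if the model has a gain parameter. For abstract parabolic systems whose parameters are determined by their $p$ slowest modes, $p$ readings suffice. In particular, a single transdermal alcohol reading per subject yields the joint distribution of the two skin parameters at the minimax rate. The results rest on a stability theorem for a nonlinear moment problem.

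**Keywords:** Nonparametric estimation · Mixed effects model · Sparse sampling · Identifiability · Minimax rate · Random partial differential equations · Transdermal alcohol concentration

## 1 Introduction

A wearable biosensor records transdermal alcohol concentration (TAC), whereas clinicians work with breath alcohol concentration (BrAC). Asserian, Luczak and Rosen [1] relate the two through the system

$$
\begin{gathered}
\partial_t x=q_1\partial_\eta^2x\quad(0<\eta<1),\qquad x(0,\eta)=0,\\
q_1\partial_\eta x(t,0)=x(t,0),\qquad q_1\partial_\eta x(t,1)=q_2u(t),\qquad y(t)=x(t,0),
\end{gathered}\tag{1}
$$

where $u$ is BrAC and $y$ is TAC. The diffusivity $q_1$ and the gain $q_2$ vary across subjects. Their joint distribution is estimated in [1] by the nonparametric maximum likelihood method of Kiefer and Wolfowitz, Lindsay, and Mallet [9, 11, 12]. The consistency theorem there assumes that the distribution is identifiable, and it gives no rate.

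Identifiability is immediate when the noiseless readings of one subject determine that subject's parameters. For an identifiable analytic model with $d$ parameters, $2d+1$ generic readings do so [17]. Mixed effects models, however, are most needed when each subject has *fewer* readings than parameters, as is common in population pharmacokinetics. Chafaï and Loubes [7] studied the estimator with a fixed number of readings at random times. They also assumed identifiability, noted that it is hard to verify, and left the rate open.

We ask how many readings per subject are needed to do as well as a rich design. The answer is about $d/2$, because a randomly timed reading contributes two variables to the law of the data: its value and its time. Specifically, we prove the following.

- The maximum likelihood estimator has Wasserstein risk $O(\log\log m/\log m)$ with $\lceil d/2\rceil+2$ readings for almost every analytic model. Exactly $d/2$ readings suffice for (1) and for multi-exponential compartment models. For every regular analytic model, $d+2$ suffice.
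- With Gaussian errors, the minimax risk in every analytic model is at least $c(\log m)^{-\min(1,2k/d)}$. It is at least $c\log\log m/\log m$ when there is a gain parameter.
- If the times come from a finite list of schedules and $k<d$, the distribution is never identifiable.

Several earlier results are close to ours. For outputs linear in the random parameters, identification is a problem of tomography; see Beran and Millar [3] and Zeng et al. [22]. Nonlinear outputs lead to Radon transforms over curved manifolds with limited angles. Qualitative support theorems for analytic Radon transforms are due to Boman and Quinto [5] and, in great generality, to Mazzucchelli, Salo and Tzou [14]. The hypothesis of our Theorem 4(a) is essentially the Bolker condition of [14, Theorem 1.8], so bare identifiability in that case is close to their result. Logarithmic stability for limited data over lines and hyperplanes is proved in [2, 6]. The rate $\log\log m/\log m$ was found by Wu and Yang [21] for Gaussian location mixtures.

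Our main contribution is a stability estimate in the curved setting which is strong enough that the missing angles and the measurement noise together cost only one logarithm. It also requires no global Bolker condition, and this allows us to treat almost every model. The proof borrows Gaussian localization from analytic microlocal analysis [16], and the idea of propagating exponentially accurate low frequency information from Laurent and Léautaud [10]. It uses no theorem from either source.

The paper proceeds as follows. Section 2 introduces the metrics, and Section 3 the model, the estimator and a geometric condition. Section 4 derives identifiability and stability from that condition, and Section 5 gives upper and lower bounds on the rate. The condition is verified for general analytic models in Section 6 and for abstract parabolic systems in Section 7. Section 8 contains the applications and Section 9 some concluding remarks.

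## 2 Prohorov and Wasserstein Metric Framework

Let $Q\subset\mathbb R^d$ be compact, and let $\mathcal P(Q)$ be the set of Borel probability measures on $Q$. With $E^\delta$ denoting the $\delta$-neighborhood of $E$, the Prohorov and Wasserstein metrics are

$$
\rho(P,P')=\inf\{\delta>0: P(E)\le P'(E^\delta)+\delta\text{ for all Borel }E\},\qquad
W(P,P')=\sup_{\operatorname{Lip}f\le1}\int f\,d(P-P').
$$

For a signed measure $\mu$, we write $\|\mu\|$ for its total variation and $\hat\mu(\xi)=\int e^{i\xi\cdot q}d\mu(q)$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model and the design, but not on the measures, the sample size, or the large parameter $L$.

**Lemma 1.** *Let $L\ge2$, and let $\mu=P-P'$ satisfy $|\hat\mu(\xi)|\le C_0e^{-c_0L}$ for $|\xi|\le c_0L$. Then $W(P,P')\le C/L$ and $\rho(P,P')\le C\log L/L$.*

*Proof.* After subtracting a constant, extend a $1$-Lipschitz function $f$ to $\mathbb R^d$ so that its support, size and Lipschitz constant are bounded in terms of $Q$. Convolve it with a probability density that has first absolute moment at most $C/L$ and Fourier transform supported in $|\xi|\le c_0L$. This changes $f$ by at most $C/L$. By Fourier inversion, the $\mu$-integral of the convolution is at most $CL^de^{-c_0L}$.

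For the second bound, let $\sigma=C_1\sqrt{\log L}/L$ and $\delta=C_2\sigma\sqrt{\log L}$. Given $E\subset Q$, let $f$ be the convolution of $1_{E^\delta}$ with $N(0,\sigma^2I)$. For large $C_2$ we have $1_E-1/L\le f\le1_{E^{2\delta}}+1/L$. Also $|\hat f(\xi)|\le Ce^{-\sigma^2|\xi|^2/2}$, so $|\int f\,d\mu|\le C/L$ for large $C_1$. ∎

## 3 The Mathematical Model

Let $y(t;q)$ be the output at time $t$ of a subject with parameter $q$. We observe the times $\mathbf T_i=(T_{1,i},\dots,T_{k,i})$ and the readings

$$
Y_{l,i}=y(T_{l,i};q_i)+e_{l,i},\qquad l=1,\dots,k,\quad i=1,\dots,m.
$$

Here $q_i\sim P_0\in\mathcal P(Q)$, $\mathbf T_i\sim G$ and $e_{l,i}\sim\varphi$ are all independent, and only $P_0$ is unknown. Consider the following assumptions.

**A1. (Analyticity)** The function $y$ is real analytic on $I\times\Omega$, where $I$ is an open interval and $\Omega\supset Q$ is open.

**A2. (Random times)** The law $G$ is supported in $I_0^k$ for a compact interval $I_0\subset I$. It dominates a positive multiple of Lebesgue measure on some compact box $\mathcal B$ with nonempty interior.

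**A3. (Errors)** The density $\varphi$ is continuous and of bounded variation, and $\int e^{a|x|}\varphi(x)dx<\infty$ for some $a>0$.

The box $\mathcal B$ may be arbitrarily small. We write

$$
\mathbf y(\mathbf t;q)=(y(t_1;q),\dots,y(t_k;q)),\qquad \gamma(t;q)=\nabla_qy(t;q),
$$

and use a dot for differentiation in time. The data of one subject have density

$$
p_P(\mathbf t,\mathbf Y)=\int_Q\prod_{l=1}^k\varphi(Y_l-y(t_l;q))\,dP(q)
$$

with respect to $G\otimes\mathrm{Leb}$.

As in [1], computation uses a finite set of nodes $Q_M\subset Q$ and a measurable approximation $y^N$ of $y$, for example a Galerkin approximation. Let $p_P^N$ be the corresponding density, and put

$$
h=\sup_{q\in Q}\operatorname{dist}(q,Q_M)+\sup_{I_0\times Q_M}|y^N-y|.
$$

The estimator $\hat P\in\mathcal P(Q_M)$ is any measurable choice satisfying

$$
\prod_{i=1}^mp^N_{\hat P}(\mathbf T_i,\mathbf Y_i)\ge e^{-1}\sup_{P\in\mathcal P(Q_M)}\prod_{i=1}^mp^N_P(\mathbf T_i,\mathbf Y_i).\tag{2}
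$$

We also allow $Q_M=Q$ and $y^N=y$, which includes the exact maximum likelihood estimator.

The number of readings enters through the following condition.

**E($k$). (Exposure)** For every nonempty compact $S\subset Q$ there are $\mathbf t\in I^k$ and a real polynomial $\Pi$ on $\mathbb R^k$ such that

1. $q\mapsto\Pi(\mathbf y(\mathbf t;q))$ attains its maximum over $S$ at exactly one point $q^*$;
2. the $2k$ vectors $\gamma(t_l;q^*)$ and $\partial_l\Pi(\mathbf y(\mathbf t;q^*))\,\dot\gamma(t_l;q^*)$, $l=1,\dots,k$, span $\mathbb R^d$.

The times in this condition need not lie in the support of $G$. Clearly E($k$) implies E($k+1$).

## 4 Identifiability and Stability

Assume A1 and fix the box $\mathcal B$. For $L\ge2$, let $\mathcal M_L$ be the set of signed measures $\mu$ on $Q$ such that $\|\mu\|\le2$ and

$$
\int_{\mathcal B}\Big|\int_Q\mathbf y(\mathbf t;q)^\alpha d\mu(q)\Big|\,d\mathbf t\le e^{-L}\qquad\text{for all multi-indices }|\alpha|\le L.
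$$

Our aim is to show that these measures satisfy the Fourier bound of Lemma 1. We first move the moment bounds to other times.

**Lemma 2.** *For each $\mathbf t^0\in I^k$ there are $c,C$ and a complex neighborhood of $\mathbf t^0$ on which*
$$\Big|\int\mathbf y(\mathbf t;q)^\alpha d\mu\Big|\le C^{|\alpha|+1}e^{-cL}\qquad(\mu\in\mathcal M_L,\ |\alpha|\le L).$$

*Proof.* Choose a compact interval in $I$ whose $k$th power contains $\mathcal B$ and $\mathbf t^0$. The functions $y(\cdot;q)$, $q\in Q$, extend holomorphically to a common convex neighborhood $\mathcal O$ of this interval, with a common bound $A\ge1$. Thus $F(\mathbf t)=\tfrac12A^{-|\alpha|}\int\mathbf y^\alpha d\mu$ is holomorphic and bounded by $1$ on $\mathcal O^k$.

In particular $F$ has a fixed Lipschitz bound on $\mathcal B$, so $\sup_{\mathcal B}|F|\le Ce^{-L/(k+1)}$. The two-constants theorem, applied in each variable in turn, gives $|F|\le(\sup_{\mathcal B}|F|)^\theta$ on any compact subset of $\mathcal O^k$, with $\theta>0$ independent of $F$. ∎

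Let $g_L(x)=(L/\pi)^{d/2}e^{-L|x|^2}$, and let $D(x,r)\subset\mathbb C^d$ be the polydisc with center $x$ and radius $r$. We call $x_0\in\mathbb R^d$ **negligible** if there are $c,C$ such that

$$
\Big|\int e^{\zeta\cdot(q-x)}g_L(q-x)\,d\mu(q)\Big|\le Ce^{-cL}\tag{3}
$$

for all $L\ge2$, all $\mu\in\mathcal M_L$, all real $x$ with $|x-x_0|\le c$, and all $\zeta\in\mathbb C^d$ with $|\zeta|\le cL$. The negligible points form an open set containing $\mathbb R^d\setminus Q$. On a compact set of negligible points, the constants in (3) can be chosen uniformly.

**Lemma 3.** *(a) Let $X$ be a compact set of negligible points and let $\varepsilon>0$. There are $c,C$ such that*
$$\Big|\int_{|q-x|\le\varepsilon}f(q)g_L(q-x)\,d\mu(q)\Big|\le Ce^{-cL}\sup_{D(x,2\varepsilon)}|f|$$
*whenever $x\in X$, $\mu\in\mathcal M_L$ and $f$ is holomorphic on $D(x,2\varepsilon)$.*

*(b) Suppose there are $c,C$ and Borel functions $w_L:Q\to[0,1]$ such that $w_L(q)\ge1-Ce^{-cL}$ for $|q-x_0|\le c$, and $|\int e^{i\xi\cdot q}w_L\,d\mu|\le Ce^{-cL}$ for real $|\xi|\le cL$ and $\mu\in\mathcal M_L$. Then $x_0$ is negligible.*

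*Proof.* (a) Assume $\sup|f|\le1$. Let $f_n$ be the Taylor polynomial of $f$ at $x$ of degree $n=\lfloor\kappa L\rfloor$. Its coefficient of $(q-x)^\beta$ has modulus at most $(2\varepsilon)^{-|\beta|}$. Hence $|f-f_n|\le C(3/4)^n$ for $|q-x|\le\varepsilon$, and $|f_n|\le C^{n+1}$ on $Q$. The integral therefore differs from $\int_Qf_n(q)g_L(q-x)d\mu$ by at most
$$CL^{d/2}\big((3/4)^n+C^ne^{-\varepsilon^2L}\big).$$
Cauchy's estimate in $\zeta$, applied to (3), gives for $|\beta|\le n$
$$\Big|\int(q-x)^\beta g_L(q-x)\,d\mu\Big|\le C\,\beta!\,(C/L)^{|\beta|}e^{-cL}\le C(C\kappa)^{|\beta|}e^{-cL}.$$
Choose $\kappa$ small and sum over $\beta$.

(b) Let $|x-x_0|\le c/2$ and $|\zeta|\le c'L$. Inserting $w_L$ into (3) changes the integral by at most $CL^{d/2}e^{Cc'L}(e^{-cL}+e^{-c^2L/4})$. Next,
$$e^{\zeta\cdot v}g_L(v)=(2\pi)^{-d}\int_{\mathbb R^d} e^{i\xi\cdot v}\,e^{(\zeta-i\xi)\cdot(\zeta-i\xi)/4L}\,d\xi,$$
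and the last exponential has modulus at most $\exp\{(|\zeta|^2-|\xi|^2/2)/4L\}$. Splitting at $|\xi|=cL$ bounds the integral containing $w_L$ by $CL^{d/2}e^{c'^2L/4}(e^{-cL}+e^{-c^2L/16})$. Both bounds are exponentially small when $c'$ is small. ∎

The next lemma is where variation of the times is used. It passes from integrals of $e^{j\Psi}$ to integrals of $fe^{j\Psi}$ with an arbitrary holomorphic factor $f$.

**Lemma 4.** *Let $\Psi(z,q)$ be holomorphic near $(z_0,q^*)\in\mathbb C^n\times\mathbb C^d$. Suppose that $\Psi(z,q^*)=0$ for all $z$, and that $\partial_q\nabla_z\Psi(z_0,q^*)$ has rank $d$. For every sufficiently small $r>0$ there is $K>0$ with the following property. Let $\nu$ be a finite signed measure with compact support in $D=D(q^*,r)$, let $j\ge1$ and $0<\varrho\le r$, and put*

$$
\Theta(\sigma)=\sup_{|z-z_0|\le\sigma}\ \sup_{\|f\|_{H^\infty(D)}\le1}\Big|\int fe^{j\Psi(z,\cdot)}d\nu\Big|,\qquad
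\Theta_*=\sup_{|z-z_0|\le\varrho}\Big|\int e^{j\Psi(z,\cdot)}d\nu\Big|.
$$

*Then $\Theta(0)\le2\Theta_*+e^{1-j\varrho/K}\,\Theta(\varrho)$.*

*Proof.* We have $\nabla_z\Psi(z,q)=Z(z,q)(q-q^*)$ for a holomorphic matrix $Z$ that is injective at $(z_0,q^*)$. For small $r$, the matrix $Z$ has a bounded holomorphic left inverse on $\{|z-z_0|\le r\}\times D$.

Let $\|f\|\le1$. Successive difference quotients in the coordinates give $f=f(q^*)+\sum_i(q_i-q_i^*)f_i$, with $\|f_i\|\le2/r$ by the Schwarz lemma. Consequently, for each fixed $z$,
$$f=f(q^*)+\sum_{i=1}^nh_i\,\partial_{z_i}\Psi(z,\cdot),\qquad\sum_i\|h_i\|_{H^\infty(D)}\le K_0,$$
where $K_0$ is independent of $f$ and $z$. Keeping the $h_i$ fixed, we obtain

$$
\int fe^{j\Psi(z,\cdot)}d\nu=f(q^*)\int e^{j\Psi(z,\cdot)}d\nu+\frac1j\sum_i\frac{\partial}{\partial z_i'}\int h_ie^{j\Psi(z',\cdot)}d\nu\,\Big|_{z'=z}.
$$

Set $K=eK_0$. Cauchy's estimate on discs of radius $K/j$ yields
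$$\Theta(\sigma)\le\Theta_*+e^{-1}\Theta(\sigma+K/j)\qquad\text{if }\sigma+K/j\le\varrho.$$
Iterate this $\lfloor j\varrho/K\rfloor$ times. ∎

**Theorem 1.** *Under A1 and E($k$), there are $c,C$ such that $|\hat\mu(\xi)|\le Ce^{-cL}$ for all $L\ge2$, $\mu\in\mathcal M_L$ and $|\xi|\le cL$. Consequently, for $P,P'\in\mathcal P(Q)$,*

$$
P-P'\in\mathcal M_L\quad\Longrightarrow\quad W(P,P')\le\frac CL,\qquad\rho(P,P')\le\frac{C\log L}L.\tag{4}
$$

*Proof.* Let $S\subset Q$ be the compact set of points that are not negligible. If $S$ is empty, write
$$\hat\mu(\xi)=\int_{\mathbb R^d}e^{i\xi\cdot x}\int e^{i\xi\cdot(q-x)}g_L(q-x)\,d\mu(q)\,dx.$$
Use (3) where $\operatorname{dist}(x,Q)\le1$ and the Gaussian tail elsewhere. This proves the Fourier bound, and Lemma 1 gives (4).

Suppose therefore that $S\neq\emptyset$. Let $\mathbf t^0$, $\Pi$ and $q^*\in S$ be given by E($k$). We shall show that $q^*$ is negligible, which is a contradiction.

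*Step 1: the phase.* For $z=(b,\mathbf s,\mathbf t)\in\mathbb C^{1+2k}$, define

$$
U(z,q)=b+\mathbf s\cdot\mathbf y(\mathbf t;q)+\Pi(\mathbf y(\mathbf t;q)),\qquad\Psi(z,q)=\log U(z,q)-\log U(z,q^*).
$$

Let $z_0=(b_0,0,\mathbf t^0)$, with $b_0$ so large that $U(z_0,\cdot)\ge1$ on $Q$. At $z_0$,
$$\nabla_z\log U=U^{-1}\big(1,\ \mathbf y,\ (\partial_l\Pi(\mathbf y)\,\dot y(t_l^0;q))_{l\le k}\big).$$

Suppose the derivative of this vector at $q^*$ in a direction $v$ vanishes. The first component gives $v\cdot\nabla_qU=0$. The next $k$ components then give $v\cdot\gamma(t_l^0;q^*)=0$, and the last $k$ give $\partial_l\Pi\; v\cdot\dot\gamma(t_l^0;q^*)=0$. By E($k$), $v=0$. Thus Lemma 4 applies.

Fix $r$ and $K$ as in that lemma. We take $r$ so small that $\Psi$ is holomorphic with $|\Psi|\le A$ for $|z-z_0|\le 2r$ and $q\in\bigcup_{x\in Q}D(x,r)$, and that Lemma 2 applies for these $z$.

On $S$, the function $\Psi(z_0,\cdot)$ is negative except at $q^*$. Since $\nabla_z\Psi(z,q^*)=0$, we also have $|\Psi(z,q)-\Psi(z_0,q)|\le C|z-z_0||q-q^*|$. Points of $S$ at which $\operatorname{Re}\Psi(z,\cdot)>0$ must tend to $q^*$ as $z\to z_0$. Hence
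$$\sup\{\operatorname{Re}\Psi(z,q):q\in S,\ |z-z_0|\le\varrho\}=o(\varrho)\qquad(\varrho\to0).$$
We can therefore fix $\varrho\in(0,r)$, $a>0$ and $\varepsilon\in(0,r/8)$ such that, for $|z-z_0|\le\varrho$ and $q\in Q$ with $\operatorname{dist}(q,S)\le2\varepsilon$,

$$
\operatorname{Re}\Psi(z,q)\le\frac{\varrho}{2K},\qquad\text{and}\qquad\operatorname{Re}\Psi(z,q)\le-a\ \text{ if }|q-q^*|\ge r/8.\tag{5}
$$

*Step 2: localization.* For $\mu\in\mathcal M_L$, put $\nu=\chi_L\mu$, where
$$\chi_L(q)=1_{\{|q-q^*|\le r/2\}}\int_{|x-q^*|\le r/4}g_L(q-x)\,dx.$$
We claim that for some $\kappa>0$ and all integers $1\le j\le\kappa L$, the quantities in Lemma 4 satisfy

$$
\Theta(\varrho)\le Ce^{j\varrho/2K},\qquad\Theta_*\le Ce^{-aj}.\tag{6}
$$

Let $|z-z_0|\le\varrho$ and $\|f\|_{H^\infty(D)}\le1$. For $|x-q^*|\le r/4$, and for all $x$ when $f=1$, define
$$J_f(x)=\int_{|q-x|\le\varepsilon}f(q)e^{j\Psi(z,q)}g_L(q-x)\,d\mu(q).$$
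Discarding Gaussian tails gives

$$
\int fe^{j\Psi}d\nu=\int_{|x-q^*|\le r/4}J_f\,dx+O(e^{Aj-cL}),\qquad
\int e^{j\Psi}d\mu=\int_{\mathbb R^d}J_1\,dx+O(e^{Aj-cL}).
$$

Only points with $\operatorname{dist}(x,Q)\le\varepsilon$ contribute. Those with $\operatorname{dist}(x,S)\ge\varepsilon$ form a compact set of negligible points, and they contribute $O(e^{Aj-cL})$ by Lemma 3(a).

For the remaining $x$, the bounds (5) apply to the integrand. These points contribute at most $2e^{j\varrho/2K}$ to $\int|J_f|\,dx$. Those among them with $|x-q^*|>r/4$ contribute at most $2e^{-aj}$ to $\int|J_1|\,dx$. Thus

$$
\Theta(\varrho)\le2e^{j\varrho/2K}+Ce^{Aj-cL},\qquad
\Big|\int e^{j\Psi}d\nu-\int e^{j\Psi}d\mu\Big|\le2e^{-aj}+Ce^{Aj-cL}.
$$

Finally, $e^{j\Psi}=U(z,q^*)^{-j}U(z,q)^j$ is a polynomial in $\mathbf y(\mathbf t;q)$ of degree at most $Cj$, and the moduli of its coefficients sum to at most $C^j$. For small $\kappa$, Lemma 2 gives $|\int e^{j\Psi}d\mu|\le C^{j}e^{-cL}$. Decreasing $\kappa$ proves (6).

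Let $2\delta=\min(a,\varrho/2K)$ and $R=e^{\Psi(z_0,\cdot)}$. Lemma 4 and (6) now give

$$
\Big|\int fR^j\,d\nu\Big|\le Ce^{-2\delta j}\|f\|_{H^\infty(D)},\qquad0\le j\le\kappa L,\tag{7}
$$

the case $j=0$ being trivial.

*Step 3: removal of the weight.* We have $0<R\le e^A$ on $Q$ and $R(q^*)=1$. Apply Mergelyan's theorem to the union of the disc $|\zeta|\le e^{-\delta}$ and the segment $[0,e^A]$. It provides a real polynomial $\pi$ with $|\pi|\le0.01$ on the disc, $0\le\pi\le1$ on the segment, and $\pi(1)>0.99$. Form the usual majority polynomial

$$
\pi_n=\sum_{i\ge n/2}\binom ni\pi^i(1-\pi)^{n-i},\qquad n=\lfloor\kappa L/\deg\pi\rfloor.
$$

Then $|\pi_n|\le4^{-n}$ on the disc, $0\le\pi_n\le1$ on the segment, and $\pi_n\ge1-4^{-n}$ on a fixed real neighborhood of $1$. By Cauchy's estimate, the coefficient of $\zeta^j$ in $\pi_n$ has modulus at most $4^{-n}e^{\delta j}$.

Put $w_L=\chi_L\,\pi_n(R)$. It takes values in $[0,1]$ and is at least $1-Ce^{-cL}$ near $q^*$. Summing (7) with $f=e^{i\xi\cdot q}$ gives
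$$\Big|\int e^{i\xi\cdot q}w_L\,d\mu\Big|\le C4^{-n}e^{r\sqrt d\,|\xi|}.$$
By Lemma 3(b), $q^*$ is negligible. ∎

**Corollary 1.** *Under A1, A2 and E($k$), the map $P\mapsto p_P$ is injective on $\mathcal P(Q)$ for every error density $\varphi$.*

*Proof.* If $p_P=p_{P'}$, then for almost every $\mathbf t\in\mathcal B$ the image of $P-P'$ under $\mathbf y(\mathbf t;\cdot)$ has zero convolution with $\varphi^{\otimes k}$. Its Fourier transform therefore vanishes near the origin, and so do all its moments. Thus $P-P'\in\mathcal M_L$ for every $L$, and (4) applies. ∎

## 5 Convergence Rate of the Estimator and Its Finite Dimensional Approximations

**Theorem 2.** *Assume A1–A3 and E($k$), and let $h\le m^{-2}$. For all sufficiently large $m$ and every $P_0\in\mathcal P(Q)$, with probability at least $1-C/m$,*

$$
W(\hat P,P_0)\le C\,\frac{\log\log m}{\log m},\qquad\rho(\hat P,P_0)\le C\,\frac{(\log\log m)^2}{\log m}.
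$$

*The same bounds hold in expectation.*

*Proof.* *Step 1: the fitted density.* We use a standard bracketing argument (cf. [20]). Bounded variation gives

$$
\int|\varphi(x+v)-\varphi(x)|\,dx\le C|v|,\qquad\int\sup_{|v|\le\delta}\varphi(x+v)\,dx\le1+C\delta.
$$

Also, $y$ is Lipschitz in $q$ on $I_0\times Q$. Move the mass of $P_0$ to the nearest nodes to obtain $P_1$, and put $p_1=p^N_{P_1}$. Then $\|p_1-p_{P_0}\|_1\le Ch$. At a cost of $Cmh\le C/m$ in probability, we may suppose that the data have density $p_1$.

Let $\delta=m^{-1/(d+2)}$. Partition $Q$ into $J\le C\delta^{-d}$ cells of diameter at most $\delta$, and choose a point $x_j$ in each. For nodes in the $j$th cell, the approximate conditional density is dominated by
$$\prod_l\sup_{|v|\le C\delta}\varphi(Y_l-y(t_l;x_j)+v).$$
Round the masses of the cells up to multiples of $\delta/J$. This produces a family $\mathcal G$ of at most $(C/\delta)^J$ functions, each with integral at most $1+C\delta$, such that every $p_P^N$ is dominated by some $g\in\mathcal G$.

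If $p_P^N\le g$ and $\|p^N_P-p_1\|_1\ge C_1\delta^{1/4}$, then for large $C_1$
$$\int\sqrt{gp_1}\le\int\sqrt{p_P^Np_1}+\sqrt{C\delta}\le1-\tfrac18C_1^2\sqrt\delta+\sqrt{C\delta}\le e^{-\sqrt\delta}.$$
By Markov's inequality, $\prod_i(g/p_1)(\mathbf T_i,\mathbf Y_i)\ge e^{-1}$ has probability at most $e^{1/2-m\sqrt\delta}$. We have $m\sqrt\delta=\delta^{-d-3/2}$, while $\log|\mathcal G|\le C\delta^{-d-1}$. A union bound, (2), and $\|p_{\hat P}^N-p_{\hat P}\|_1\le Ch$ therefore give

$$
\|p_{\hat P}-p_{P_0}\|_1\le Cm^{-1/(4d+8)}\tag{8}
$$

with probability at least $1-C/m$.

*Step 2: the moments.* Let $\mu=\hat P-P_0$ and $\epsilon(\mathbf t)=\int|p_{\hat P}-p_{P_0}|\,d\mathbf Y$. For $\zeta$ in a small fixed polydisc in $\mathbb C^k$,

$$
\int e^{\zeta\cdot\mathbf y(\mathbf t;q)}d\mu(q)\ \prod_l\int e^{\zeta_lx}\varphi(x)\,dx=\int e^{\zeta\cdot\mathbf Y}(p_{\hat P}-p_{P_0})\,d\mathbf Y.
$$

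The product is bounded away from zero. By A3 and the Cauchy–Schwarz inequality, the right side has modulus at most $C\sqrt{\epsilon(\mathbf t)}$. Cauchy's estimate, A2 and (8) yield
$$\int_{\mathcal B}\Big|\int\mathbf y^\alpha d\mu\Big|\,d\mathbf t\le C^{|\alpha|+1}\alpha!\;m^{-1/(8d+16)}.$$
Hence $\mu\in\mathcal M_L$ for $L=c\log m/\log\log m$, and (4) gives the stated bounds. The bounds in expectation follow because both metrics are bounded. ∎

We turn to lower bounds, which hold for every analytic model. Part (a) below is a dimension count of the kind used for instability in inverse problems [13]. Part (b) is the moment matching bound of [21]. Part (c) uses an argument from the theory of linear superpositions [19].

**Theorem 3.** *Assume A1. Let $Q$ have nonempty interior, and let $G$ be any law on $I_0^k$, with $I_0\subset I$ a compact interval. Let $\mathcal R_m=\inf_{\tilde P}\sup_{P_0}\mathbb E\,W(\tilde P,P_0)$, where the infimum is over all estimators.*

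*(a) For Gaussian errors, $\mathcal R_m\ge c(\log m)^{-\min(1,\,2k/d)}$.*

*(b) If in addition there is a line segment in $Q$ on which $y(t;\cdot)$ is affine for every $t$, then $\mathcal R_m\ge c\log\log m/\log m$.*

*(c) If $G$ has finite support and $k<d$, then for any error density there are $P\ne P'$ with $p_P=p_{P'}$.*

*Proof.* For errors $N(0,\sigma^2)$ and $\mu=P-P'$, the Cauchy–Schwarz inequality with the centered Gaussian weight gives

$$
\|p_P-p_{P'}\|_1^2\le\sup_{\mathbf t\in I_0^k}\iint e^{\mathbf y(\mathbf t;q)\cdot\mathbf y(\mathbf t;q')/\sigma^2}d\mu\,d\mu=\sup_{\mathbf t\in I_0^k}\sum_\alpha\frac{(\int\mathbf y^\alpha d\mu)^2}{\alpha!\,\sigma^{2|\alpha|}}.\tag{9}
$$

The terms with $|\alpha|\ge n$ sum to at most $C^n/n!$.

Any $J$ homogeneous linear conditions, one of which is zero total mass, have a nonzero solution $\mu$ supported on any $J+1$ given points. If the points are $\delta$-separated, the normalized positive and negative parts of $\mu$ satisfy $W(P,P')\ge\delta$. If also (9) is at most $m^{-2}$, Le Cam's two point bound gives $\mathcal R_m\ge c\delta$.

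(a) For each $\alpha\in\{0,\dots,n-1\}^k$, require the Chebyshev coefficients of $\mathbf t\mapsto\int\mathbf y^\alpha d\mu$ on $I_0^k$ with indices in $\{0,\dots,n-1\}^k$ to vanish. These are $n^{2k}$ conditions, so we may take $\delta=cn^{-2k/d}$. Each of these functions is holomorphic and bounded by $2A^{|\alpha|}$ on a fixed product of Bernstein ellipses. It is therefore at most $CA^{|\alpha|}\theta^n$ on $I_0^k$, for some $\theta<1$. Thus (9) is at most $C\theta^{2n}+C^n/n!$, and $n=\lceil C\log m\rceil$ gives $\mathcal R_m\ge c(\log m)^{-2k/d}$.

Alternatively, take $n+1$ equally spaced points on a segment in $Q$, and require $\mu$ to annihilate the polynomials of degree less than $n$. Analyticity along the segment gives the same bound on (9), now with $\delta=c/n$. Hence $\mathcal R_m\ge c/\log m$ as well.

(b) Use the second construction on the given segment. All terms in (9) with $|\alpha|<n$ vanish, so $n=\lceil C\log m/\log\log m\rceil$ suffices.

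(c) Let $\mathbf t^1,\dots,\mathbf t^J$ support $G$, and let $\mathcal V$ be the span of all functions $\mathbf y(\mathbf t^i;\cdot)^\alpha$. At any point, the $n$-jets of members of $\mathcal V$ form a space of dimension at most $J\binom{n+k}k$. For large $n$ this is less than $\binom{n+d}d$.

Near an interior point of $Q$ at which this dimension is largest, these spaces form a smooth proper subbundle of the jet bundle. Hence a nonzero differential operator $\mathcal D$ with smooth coefficients annihilates $\mathcal V$ there. Choose a test function $\chi$ supported in that neighborhood with $\mathcal D^*\chi\ne0$. The measure $(\mathcal D^*\chi)\,dq$ has mass zero. Its image under each $\mathbf y(\mathbf t^i;\cdot)$ has compact support and vanishing moments, and is therefore zero. Its normalized positive and negative parts are the required $P$ and $P'$. ∎

## 6 The Number of Readings Required

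Call the model **regular** if $q\mapsto y(\cdot;q)$ is injective on $Q$ and, for each $q\in Q$, the vectors $\gamma(t;q)$, $t\in I$, span $\mathbb R^d$. In other words, a complete noiseless trajectory determines its parameter and the sensitivities are linearly independent.

For $\mathbf t\in I^k$, define
$$\mathcal J_{\mathbf t}(q)=\big(y(t_l;q),\dot y(t_l;q)\big)_{l\le k}\in\mathbb R^{2k}.$$
Call $(\mathbf t,q)$ **degenerate** if $\mathcal J_{\mathbf t}$ has rank less than $d$ at $q$.

Given a nonempty compact $S\subset Q$, the function $\Lambda(\mathbf s,\mathbf t)=\max_{q\in S}\mathbf s\cdot\mathbf y(\mathbf t;q)$ is locally Lipschitz. Wherever it is differentiable, every maximizer $q$ satisfies $y(t_l;q)=\partial_{s_l}\Lambda$ and $s_l\dot y(t_l;q)=\partial_{t_l}\Lambda$. By Rademacher's theorem,

$$
\text{for almost every }(\mathbf s,\mathbf t),\text{ all }s_l\ne0\text{ and }\mathcal J_{\mathbf t}\text{ is constant on the set of maximizers.}\tag{10}
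$$

We use one standard fact about semianalytic sets [4]. Such a set is a countable union of analytic submanifolds on each of which a given analytic map has constant rank.

**Lemma 5.** *Assume A1, and let $q\mapsto y(\cdot;q)$ be injective on $Q$. Let $\Delta\subset\mathbb R^k\times I^k\times\Omega$ be semianalytic, and suppose that*

1. *for almost every $(\mathbf s,\mathbf t)$, the set $\Delta$ contains every $(\mathbf s,\mathbf t,q)$ with $q\in Q$ and $(\mathbf t,q)$ degenerate;*
2. *for every $q\in Q$ and $\xi\in\mathbb R^d$, the set*
$$\Delta_{q,\xi}=\Big\{(\mathbf s,\mathbf t):(\mathbf s,\mathbf t,q)\in\Delta,\ \sum_ls_l\gamma(t_l;q)=\xi\Big\}$$
*has dimension less than $2k-d$.*

*Then E($k+1$) holds.*

*Proof.* Fix $S$. Let $\mathcal N_n$ be the set of $(q,\xi)\in S\times\mathbb R^d$ such that $\xi\cdot(q'-q)\le n|q'-q|^2$ for all $q'\in S$. Any two members satisfy $(\xi-\xi')\cdot(q-q')\ge-2n|q-q'|^2$. Hence $(q,\xi)$ is a Lipschitz function of $q+\xi/(4n)$ on $\mathcal N_n$. The union $\mathcal N=\bigcup_n\mathcal N_n$ therefore has Hausdorff dimension at most $d$.

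Put $\Phi(\mathbf s,\mathbf t,q)=(q,\sum_ls_l\gamma(t_l;q))$. If $q$ maximizes $\mathbf s\cdot\mathbf y(\mathbf t;\cdot)$ on $S$, Taylor's formula shows that $\Phi(\mathbf s,\mathbf t,q)\in\mathcal N$.

Decompose $\Delta$ into manifolds on which $\Phi$ has constant rank. On each one that meets $\Phi^{-1}(\mathcal N)$, the fibers have dimension at most $2k-d-1$. By the rank theorem, $\Delta\cap\Phi^{-1}(\mathcal N)$ has Hausdorff dimension at most $2k-1$. Its projection to the variables $(\mathbf s,\mathbf t)$ is thus a null set.

We can therefore choose $(\mathbf s,\mathbf t)$ as in (10) such that no maximizer is degenerate. The maximizers lie in one fiber of $\mathcal J_{\mathbf t}$, so each is isolated and there are finitely many. Their trajectories are distinct analytic functions, and hence take distinct values at some time $t_{k+1}$. Choose any maximizer $q^*$ and put
$$\Pi(Y_1,\dots,Y_{k+1})=\sum_{l\le k}s_lY_l-\big(Y_{k+1}-y(t_{k+1};q^*)\big)^2.$$
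Both requirements of E($k+1$) are met. ∎

In part (c) of the next theorem, "almost every model" is meant in the sense of prevalence, as in [15].

**Theorem 4.** *Assume A1.*

*(a) If for some $\mathbf t\in I^k$ the map $\mathcal J_{\mathbf t}$ is injective on $Q$ and has rank $d$ at every point of $Q$, then E($k$) holds.*

*(b) Every regular model satisfies E($d+2$).*

*(c) There is an integer $n_d$, depending only on $d$, such that $y+\pi$ satisfies E($\lceil d/2\rceil+2$) for Lebesgue almost every polynomial $\pi(t,q)$ of degree at most $n_d$.*

*Proof.* (a) Since $Q$ is compact, the hypothesis persists for nearby $\mathbf t$. Choose such a $\mathbf t$ and an $\mathbf s$ as in (10), and take $\Pi(\mathbf Y)=\mathbf s\cdot\mathbf Y$.

(b) Apply Lemma 5 with $k=d+1$, taking for $\Delta$ all triples with $(\mathbf t,q)$ degenerate. On $\Delta_{q,\xi}$, the vectors $\gamma(t_l;q)$ have some rank $j<d$. Once $j$ times giving a basis of their span are fixed, the other times lie in a discrete set, by regularity and analyticity. Given $\mathbf t$, the vector $\mathbf s$ lies in an affine space of dimension $k-j$. Thus $\dim\Delta_{q,\xi}\le k<2k-d$.

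(c) Let $k=\lceil d/2\rceil+1$, so that $2k-d\in\{2,3\}$, and let $n=d^2+d+1$. In this part, $y$ and $\gamma$ refer to the perturbed model.

We use the following principle. Suppose a system of affine equations for $\pi$ depends smoothly on $J$ parameters and always has rank greater than $J$. Then almost every $\pi$ solves it for no value of the parameters. Indeed, the solution pairs lie locally in a manifold of dimension less than that of the space of polynomials.

By Hermite interpolation, we may choose $n_d$ so that $\pi$ can prescribe $y$ at any $4d+2$ distinct points $(t,q)$, and can also prescribe $\gamma$ and $\dot\gamma$ at any one $q$ and any $nk$ distinct times. Almost every $\pi$ then has the following three properties.

(i) *The map $q\mapsto y(\cdot;q)$ is injective.* Equality of two trajectories at $2d+1$ fixed times gives $2d+1$ equations, while the pair $q\neq q'$ has $2d$ parameters.

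(ii) *For almost every $\mathbf t$, the vectors $\gamma(t_1;q),\dots,\gamma(t_k;q)$ have rank at least $k-1$ at every $q$.* Fix distinct times. Vanishing of $\sum_ls_l\gamma(t_l;q)$ for all $\mathbf s$ in a two-dimensional subspace gives $2d$ equations. The point $q$ and the subspace have $d+2(k-2)<2d$ parameters. Now apply Fubini's theorem.

(iii) *There is no configuration of the following kind.* It consists of a point $q$, a proper subspace $X\subset\mathbb R^d$, an integer $1\le j\le k$, and $n$ triples $(\mathbf t^i,\mathbf s^i,w^i)$. Here $\mathbf t^i\in I^j$, the $nj$ times are all distinct, $\mathbf s^i\in\mathbb R^j$ and $w^i\in X^\perp$ are unit vectors, and for each $i$

$$
w^i\cdot\gamma(t^i_l;q)=w^i\cdot\dot\gamma(t^i_l;q)=0\quad(l\le j),\qquad\sum_{l\le j}s^i_l\gamma(t_l^i;q)\in X.\tag{11}
$$

To see this, let $e=d-\dim X-1$. Each triple has $j+(j-1)+e$ parameters. It imposes $2j+e$ independent equations, namely the first $2j$ in (11) and the $e$ components of the sum orthogonal to $X+\mathbb Rw^i$. Different triples involve different times, so their equations are independent. The total excess is $n$, whereas $(q,X)$ has at most $d+d^2<n$ parameters.

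Fix $\pi$ with these properties. Let $\Delta$ consist of the $(\mathbf s,\mathbf t,q)$ such that all $s_l\ne0$, the times are distinct, the vectors $\gamma(t_l;q)$ have rank at least $k-1$, and $(\mathbf t,q)$ is degenerate. By (ii), the first hypothesis of Lemma 5 holds.

Suppose that some $\Delta_{q,\xi}$ has dimension at least two. For fixed $\mathbf t$, the vector $\mathbf s$ is confined to a line. Hence $\Delta_{q,\xi}$ contains an analytic arc along which $\mathbf t$ is not constant. Relabel so that $t_1,\dots,t_j$ are the nonconstant coordinates, and put
$$X=\operatorname{span}\{\xi,\gamma(t_{j+1};q),\dots,\gamma(t_k;q)\}.$$

At each point of the arc, degeneracy supplies a unit vector $w$ orthogonal to all $\gamma(t_l;q)$ and $\dot\gamma(t_l;q)$. This vector is orthogonal to $\xi$, and hence to $X$. Moreover $\sum_{l\le j}s_l\gamma(t_l;q)\in X$. A nonconstant analytic function takes each value on a discrete set, so we can choose $n$ points of the arc at which the $nj$ moving times are distinct. After normalizing $(s_1,\dots,s_j)$, these points contradict (iii).

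Thus $\dim\Delta_{q,\xi}\le1<2k-d$, and Lemma 5 applies. ∎

## 7 Abstract Parabolic Systems

Let $V\hookrightarrow H\hookrightarrow V^*$ be a Gelfand triple, with $V$ compactly embedded in $H$. Consider

$$
\langle\dot x,\psi\rangle+a(q;x,\psi)=\langle\mathbf B(q),\psi\rangle u(t)\quad(\psi\in V),\qquad x(0)=0,\qquad y=\mathbf C(q)x.
$$

The input $u$ is square integrable and vanishes after a time $T_0$. We take $I=(T_0,\infty)$.

**B1. (Analytic coefficients)** The forms $a(q;\cdot,\cdot)$ are real, symmetric and bounded. They satisfy $a(q;\psi,\psi)+C|\psi|_H^2\ge c\|\psi\|_V^2$ locally uniformly in $q\in\Omega$. The forms and the functionals $\mathbf B(q),\mathbf C(q)\in V^*$ are real analytic in $q$ with respect to their norms.

Let $\mathbf A(q)$ be the operator associated with $-a(q;\cdot,\cdot)$. Let $\lambda_1(q)\le\lambda_2(q)\le\cdots$ be the eigenvalues of $-\mathbf A(q)$, with orthonormal eigenfunctions $\phi_j$. For $t>T_0$,

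$$
y(t;q)=\sum_jc_j(q)e^{-\lambda_j(q)t},\qquad c_j=(\mathbf C\phi_j)\,\langle\mathbf B,\phi_j\rangle\int_0^{T_0}e^{\lambda_jr}u(r)\,dr.
$$

**B2. (Slow modes)** On $Q$, the first $p$ eigenvalues are simple and $c_1,\dots,c_p$ do not vanish. The map $q\mapsto(\lambda_j(q),c_j(q))_{j\le p}$ is injective on $Q$ and has rank $d$ at each point of $Q$.

We recall the needed consequences of analytic perturbation theory for forms ([8, Chapter VII], [18]). For complex $q$ near $q_0\in\Omega$, the resolvent $(\sigma-\mathbf A(q))^{-1}:V^*\to V$ is holomorphic in $(\sigma,q)$ off the spectrum. It is uniformly bounded outside a sector opening to the left. If $\Gamma$ is the boundary of that sector and $\tilde u$ is the Laplace transform of $u$, then

$$
y(t;q)=\frac1{2\pi i}\int_\Gamma e^{\sigma t}\,\tilde u(\sigma)\,\mathbf C(q)(\sigma-\mathbf A(q))^{-1}\mathbf B(q)\,d\sigma\qquad(t>T_0).
$$

Since $|\tilde u(\sigma)|\le C\|u\|_{L^2}\max(1,e^{-T_0\operatorname{Re}\sigma})$, this proves A1. For $q_0\in Q$ and $j\le p$, moving the contour past the first $j$ poles gives

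$$
y(t;q)=\sum_{i\le j}c_i(q)e^{-\lambda_i(q)t}+r_j(t;q).\tag{12}
$$

Here $c_i$ and $\lambda_i$ are analytic. The remainder and each of its derivatives in $(t,q)$ are $O(e^{-\beta t})$ as $t\to\infty$, uniformly near $q_0$, for some $\beta>\lambda_j(q_0)$.

**Theorem 5.** *Under B1 and B2, condition E($p$) holds. Hence Corollary 1 and Theorem 2 apply with $p$ readings per subject.*

*Proof.* We verify the hypothesis of Theorem 4(a) at the times $T+1,\dots,T+p$ for large $T$.

Suppose that injectivity fails along a sequence $T\to\infty$. Then there are $q\ne q'$ in $Q$, depending on $T$, such that
$$F=\frac{y(\cdot;q)-y(\cdot;q')}{\epsilon},\qquad\epsilon=|q-q'|,$$
has $2p$ zeros, counted with multiplicity, in $[T+1,T+p]$. We use primes for quantities evaluated at $q'$.

By B2 and compactness, the modal map is bi-Lipschitz on $Q$. Pass to a subsequence along which $q$, $q'$ and all the ratios $(|\lambda_i-\lambda_i'|+|c_i-c_i'|)/\epsilon$ converge. Let $j\le p$ be the first index whose ratio has a nonzero limit. We may suppose that $\delta=\lambda'_j-\lambda_j\ge0$.

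Put $R(x)=\prod_{i<j}(x+\lambda_i)(x+\lambda_i')$. By Rolle's theorem, each factor of $R(\partial_t)$ removes at most one zero, so $R(\partial_t)F$ has at least two zeros in the interval. By (12), for some $\theta>0$,

$$
e^{\lambda_jt}R(\partial_t)F=\frac{b-b'e^{-\delta t}}\epsilon+O(e^{-\theta T})\quad\text{in }C^1[T+1,T+p],\tag{13}
$$

where $b=R(-\lambda_j)c_j$ and $b'=R(-\lambda_j')c_j'$. If $q$ and $q'$ have the same limit, the error bound follows from the mean value theorem in $q$. Otherwise $\epsilon$ is bounded below, and the two remainders are estimated separately.

The numbers $|R(-\lambda_j)|$ and $|b|$ are bounded below, because $\lambda_i'-\lambda_i\to0$ for $i<j$. Evaluating (13) at a zero therefore shows that $|b'|e^{-\delta t}$ is bounded below on the interval. Evaluating at a zero of the derivative then gives $\delta=O(\epsilon e^{-\theta T})$. Returning to a zero of (13), we obtain $b-b'=O(\epsilon Te^{-\theta T})$. Hence $|\lambda_j-\lambda'_j|+|c_j-c_j'|=o(\epsilon)$, contrary to the choice of $j$.

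Suppose next that the rank condition fails along a sequence $T\to\infty$. Then $F=\partial_wy(\cdot;q)$ has $2p$ zeros in the interval, for some $q\in Q$ and some unit vector $w$. Pass to a subsequence along which $q$ and $w$ converge. Let $j\le p$ be the first index for which $(\partial_w\lambda_j,\partial_wc_j)$ has a nonzero limit, and put $R(x)=\prod_{i<j}(x+\lambda_i)^2$. In place of (13) we have

$$
e^{\lambda_jt}R(\partial_t)F=R(-\lambda_j)\,\partial_wc_j-c_j\,\partial_w\lambda_j\Big(tR(-\lambda_j)+\frac{dR}{dx}(-\lambda_j)\Big)+O(e^{-\theta T}).
$$

Two zeros force $\partial_w\lambda_j=O(e^{-\theta T})$ and then $\partial_wc_j=O(Te^{-\theta T})$. This is again a contradiction. ∎

The late times in this proof only serve to verify E($p$). By Lemma 2, the actual readings may be taken in any window after $T_0$.

## 8 Application to the Transdermal Transport of Alcohol

### 8.1 Example 1: One TAC Reading per Subject

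The system (1) has the form of Section 7 with $H=L^2(0,1)$, $V=H^1(0,1)$ and

$$
a(q;\psi_1,\psi_2)=q_1\int_0^1\psi_1'\psi_2'\,d\eta+\psi_1(0)\psi_2(0),\qquad\langle\mathbf B(q),\psi\rangle=q_2\psi(1),\qquad\mathbf C\psi=\psi(0).
$$

As in [1], subjects may have different BrAC inputs. We suppose that the $u_i$ are observed, independent and identically distributed, and independent of the parameters, times and errors. They are nonnegative, nonzero in $L^2$, supported in $[0,T_0]$, and bounded in $L^2$ by a fixed constant. A common input is a special case. In the definition of $h$, the supremum also runs over the inputs.

**Theorem 6.** *Let $Q\subset(0,\infty)^2$ be compact with nonempty interior. Suppose that each subject supplies one TAC reading, at a time satisfying A2 with $I=(T_0,\infty)$, and that A3 holds. Then $P_0$ is identifiable, and for $h\le m^{-2}$*
$$\sup_{P_0\in\mathcal P(Q)}\mathbb E\,W(\hat P,P_0)\le C\,\frac{\log\log m}{\log m}.$$
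*For Gaussian errors, no estimator has worst case risk of smaller order with any fixed number of readings in $I_0$.*

*Proof.* The first eigenvalue is simple, with eigenfunction proportional to $\cos(\omega(1-\eta))$, where
$$q_1=\frac{\cot\omega}\omega,\qquad\lambda_1=\omega\cot\omega,\qquad0<\omega<\frac\pi2.$$
Both expressions have strictly negative derivative in $\omega$, so $d\lambda_1/dq_1>0$. For each admissible input, $c_1$ is $q_2$ times a positive analytic function of $q_1$. Thus B2 holds with $p=1$. For each input, Theorem 5 gives identifiability and (4), with a constant $C(u)$.

The output is bounded and Lipschitz in $q$, uniformly over the inputs. Step 1 of the proof of Theorem 2 therefore holds with $(T_i,u_i)$ as the design variable. On the event (8), Markov's inequality shows that the same bound, doubled, holds conditionally on $u$ for a set of inputs of probability at least $1/2$.

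The sets $\{u:C(u)\le n\}$ increase to the set of all admissible inputs. One of them thus has outer probability greater than $1/2$, and it meets every measurable set of probability at least $1/2$. Step 2 of the proof of Theorem 2, applied at an input in the intersection, gives the upper bound.

Finally, $y$ is linear in $q_2$. The proof of Theorem 3(b) applies, with the supremum in (9) also taken over the inputs. ∎

### 8.2 Example 2: Compartment Models

Replacing the diffusion by $p$ well mixed compartments leads to the standard pharmacokinetic model
$$y(t;q)=\sum_{j=1}^pc_je^{-\lambda_jt},\qquad q=(c_j,\lambda_j)_{j\le p},\qquad d=2p.$$
Let $Q$ be a compact set with nonempty interior on which all $c_j\ne0$ and $\lambda_1<\dots<\lambda_p$.

The difference of two distinct trajectories, and any directional derivative of a trajectory, is a nonzero exponential polynomial of order at most $2p$. By Rolle's theorem it has at most $2p-1$ real zeros, counted with multiplicity. Theorem 4(a) therefore applies at any $p$ distinct times. For Gaussian errors, Theorems 2 and 3 give the following.

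| Design | Minimax Wasserstein risk |
|---|---|
| $k\ge p$ random times | of order $\log\log m/\log m$, attained by $\hat P$ |
| $k<p$ random times | at least $c(\log m)^{-k/p}$ |
| $k<2p$, finitely many schedules | bounded away from zero |

## 9 Discussion and Concluding Remarks

For almost every analytic model, we have determined to within two the number of readings per subject at which the rate $\log\log m/\log m$ becomes attainable. For the alcohol model and the compartment models, we have determined it exactly. In these cases identifiability is a conclusion, and the ordinary maximum likelihood estimator attains the rate without regularization.

Variation of the sampling times is essential. A discrete-time design on a fixed finite grid offers only finitely many schedules, so by Theorem 3(c) it needs at least $d$ readings. An arbitrarily small recorded random displacement of the times satisfies A2. The constants depend on the size of that displacement, however, and our compactness argument does not provide their values.

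Regularity alone does not imply E($\lceil d/2\rceil$). On a planar annulus, the model $y(t;q)=\cos(|q|^2t-\arg q)$ is regular, yet all rotation invariant distributions give the same law for one reading. For arbitrary regular models we have proved only that $d+2$ readings suffice, and we do not know whether $d/2+O(1)$ always do. Below the threshold, Theorem 3(a) does not exclude identifiability, and it remains open whether the exponent $2k/d$ is attained.
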